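\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Gaussian Embeddings:\\How Much of the Data Density a JEPA Must Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint Embedding Predictive Architectures (JEPAs) ask that (i) views of one sample receive nearby embeddings, and (ii) the embeddings be Gaussian or uniform on a sphere. Balestriero, Ballas, Rabbat and LeCun argued that (ii) forces the encoder to learn the data density. We determine how much it must learn. For $\beta$-H\"older densities in dimension $d$ and embeddings of dimension $K$, we prove matching upper and lower bounds on the total variation error attainable in (ii), given $b$ bits about the density or $n$ samples from it. The bounds track the alignment budget and the augmentation noise, cover both $K\le d$ and $K>d$, and assume no architecture. When $K\le d$ and the Jacobian is bounded in mean square, error $\varepsilon$ takes $\Theta(\varepsilon^{-2K/(2\beta+d-K)})$ bits, whereas the density takes $\Theta(\varepsilon^{-d/\beta})$. The first exponent \emph{decreases} with the data dimension. It is also attained by encoders whose prediction loss is within any fixed tolerance of optimal. For bounded densities without smoothness and $d>2K$, such encoders are learned at the optimal rate $n^{-(d-K)/(2d)}$, although the density has no uniformly consistent estimator.
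\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Task, to total variation error $\varepsilon$ & bits & samples & bits at $(d,K,\beta)=(100,10,2)$\\
\midrule
Learn the density & $\varepsilon^{-d/\beta}$ & $\varepsilon^{-2-d/\beta}$ & $\varepsilon^{-50}$\\
Learn the marginal of $K$ coordinates & $\varepsilon^{-K/\beta}$ & $\varepsilon^{-2-K/\beta}$ & $\varepsilon^{-5}$\\
\textbf{Produce Gaussian embeddings} & $\varepsilon^{-K/s}$ & $\varepsilon^{-2-K/s}$ & $\varepsilon^{-10/47}$\\
\bottomrule
\end{tabular}
\caption{\small Minimax costs up to constants, for $K\le d$ and a bounded mean-square Jacobian, with $s=\beta+(d-K)/2$. The first two rows are classical \cite{kt,yb}. The last follows from Theorems~\ref{thm:bits} and~\ref{thm:samples}.}
\label{tab}
\end{table}

\section{Introduction}

JEPAs were proposed as a way to learn representations without modeling the distribution of the input \cite{lecun,ijepa}. They avoid collapse by spreading the embeddings, ideally into a uniform law on a sphere \cite{wi} or an isotropic Gaussian \cite{lejepa}. Balestriero et al.\ \cite{source} asked whether an encoder can achieve this while ignoring the data density $p$. They concluded from the change of variables formula that it cannot, and proposed to read $\log p$ from the log-volume of the encoder's Jacobian. This quantity, JEPA-SCORE, has since been used to guide diffusion models \cite{park} and to score single cells \cite{cell}.

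For an invertible encoder the conclusion is right. Gaussianization is then the same problem as density estimation \cite{chen}, and the statistical theory of invertible transport maps is well developed \cite{hr,wm}. For a general encoder, only integrals of $p$ over level sets are constrained, as \cite{source} notes. \c{C}elik and G\"olo\u{g}lu \cite{celik} recently showed that JEPA-SCORE can rank inputs backwards, with a proof in one dimension and experiments at scale. In the other direction, optimal JEPAs recover the latent variables of worlds that match their target law \cite{klindt,nicollier}. These results concern one readout or one family of worlds, and they leave the general question open.
\begin{center}
\emph{How much must an aligned encoder know about $p$ for its embeddings to be Gaussian?}
\end{center}
We measure knowledge in bits and in samples, and obtain matching bounds for both (Theorems~\ref{thm:bits} and~\ref{thm:samples}). Some learning is unavoidable below an explicit error level. But \textbf{the cost has the order of density estimation only when $K=d$ and the augmentations are infinitesimal}. For $K<d$ it is far below even the cost of learning a $K$-dimensional marginal (Table~\ref{tab}). One might hope that the prediction term restores the missing information.
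\begin{center}
\emph{Does the price go up if the encoder must also nearly minimize the JEPA loss?}
\end{center}
For any fixed tolerance, only the constants change (Theorem~\ref{thm:jepa}). So \textbf{a near-optimal loss and near-Gaussian embeddings do not guarantee a comparably accurate density estimate, by JEPA-SCORE or by any other readout}.

Two classical phenomena are related to ours. Typical projections of high-dimensional data are nearly Gaussian without any learning \cite{df,klartag}, with an error that is fixed by the dimension. Random hash functions make a source nearly uniform without knowing its law \cite{ill}, but they destroy alignment. We study the trade-off between error, alignment and knowledge. To our knowledge it has not been determined before.

\section{The Part of the Density That a JEPA Must Learn}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:lemmas} gives the two lemmas behind the upper and lower bounds. They lead to the main results in Section~\ref{sec:main}, and Section~\ref{sec:jepa} treats general prediction losses.

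\subsection{Preliminaries: Measuring What an Encoder Knows}
\label{sec:prelim}

\textbf{Data assumption.} Data lie on the torus $\T^d=\R^d/\Z^d$. We write $\lambda$ for the uniform law on any torus. Fix $\beta\ge0$ and $B\ge2$, and let $\cP$ be the set of densities with H\"older norm $\|p\|_{C^\beta}\le B$. For $\beta=0$ this means only $p\le B$, and in that case we assume $d>2K$. Densities may vanish, so compactly supported densities on $\R^d$ are covered after rescaling. The constants $c,C>0$, and those hidden in $\asymp$, depend only on $d,K,\beta,B$ unless we say otherwise.

\textbf{The two JEPA terms.} The target $\nu$ is either the standard Gaussian on $\R^K$ with $K\ge3$, or the uniform law on the unit sphere $\mathbb S^K\subset\R^{K+1}$ with $K\ge1$. An encoder is any Borel map $f$ from $\T^d$ to the Euclidean space carrying $\nu$. Its anti-collapse error is $\TV(f_\#p,\nu)$, where $f_\#p$ is the law of $f(X)$ for $X\sim p$. Its alignment loss at noise level $\sigma\ge0$ is
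\[
\cA_\sigma(f)=\frac{\E|f(X+\sigma Z)-f(X+\sigma Z')|^2}{2\sigma^2}\quad(\sigma>0),\qquad \cA_0(f)=\E\|J_f(X)\|_F^2 .
\]
Here $Z,Z'$ are independent standard Gaussians, and $\cA_0(f)=\infty$ unless $f\in H^1(\T^d)$. We call $f$ \emph{$(L,\varepsilon)$-good for $p$} if $\cA_\sigma(f)\le L^2$ and $\TV(f_\#p,\nu)\le\varepsilon$.

\textbf{Knowledge.} Fix $L$ and $\sigma$.
\begin{itemize}
\item $\varepsilon_{\rm bits}(b)$ is the infimum of those $\varepsilon$ for which there is a random list of $2^b$ encoders that, for every $p\in\cP$, contains an $(L,\varepsilon)$-good encoder with probability at least $3/4$. The list does not depend on $p$. It stands for the architecture and its random initialization. Training, with unlimited access to $p$, selects an entry.
\item $\varepsilon_{\rm samples}(n)$ is the infimum of those $\varepsilon$ for which there is a randomized algorithm that, for every $p\in\cP$, turns $n$ independent samples into an $(L,\varepsilon)$-good encoder with probability at least $3/4$.
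\end{itemize}
The answers involve three quantities:
\[
k=\min(K,d),\qquad s=\beta+\frac{d-k}{2},\qquad
\Lambda=\begin{cases}L,&K\le d,\\ (L\sigma)^{K/d}/\sigma,&K>d.\end{cases}
\]
When $K>d$ we require $\sigma>0$, since the image of a $d$-dimensional density under a Sobolev map is singular with respect to $\nu$. In all cases $s>0$ and $(\Lambda\sigma)^k=(L\sigma)^K$.

\subsection{Randomness Hides Most of the Density, and Alignment Exposes the Rest}
\label{sec:lemmas}

A typical projection from $d$ to $k$ dimensions gains $(d-k)/2$ derivatives in $L^2$. This fact is classical in geometric measure theory \cite{mattila}, and Peres and Schlag \cite{ps} developed it for nonlinear families of maps. We need the following version.

Let $g_0:\T^d\to\T^k$ be a smooth submersion, for example the projection $\pi$ onto the first $k$ coordinates. Let $\Phi(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le d}$. Let $W$ be a $k\times2d$ matrix whose entries are independent, with a fixed smooth density supported in $[-1,1]$. Define the untrained layer
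\begin{equation}
g(x)=g_0(x)+\eta W\Phi(x)\pmod 1. \label{eq:g}
\end{equation}

\begin{lemma}\label{lem:smooth}
For every small enough $\eta>0$ there are $\alpha\in(0,1)$ and $C_{\cQ}\ge1$, depending also on $g_0$ and $\eta$, such that for every $p\in\cP$ the density $q=g_\#p$ satisfies
\[
\E|\hat q(m)|^2\le C_{\cQ}|m|^{-2\beta-d}\quad(m\in\Z^k\setminus\{0\}),\qquad
\Pr(\|q\|_{C^\alpha}\le C_{\cQ})\ge0.95 .
\]
(Proof in Appendix~\ref{app:smooth}.)
\end{lemma}

Since $2\beta+d=2s+k$, the layer leaves a $k$-dimensional density of smoothness $s$ to be learned. The next lemma shows that no aligned encoder does better, however it was trained.

Cut $\T^d$ into $N=h^{-d}$ cubes $Q_j$ of side $h$, where $1/h$ is an integer. Fix a smooth $\varphi$ supported in $(0,1)^d$, with $0\le\varphi\le2$ and $\int\varphi=1$. Let $\varphi_j(x)=\varphi((x-x_j)/h)$, where $x_j$ is the lower corner of $Q_j$. For an encoder $f$, the probability measure $\mu_j=f_\#(N\varphi_j)$ describes where $f$ sends the $j$th cube. We write $\|\cdot\|$ for the total variation norm, so that $\TV(\mu,\nu)=\frac12\|\mu-\nu\|$.

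\begin{lemma}\label{lem:cancel}
There are $c_2,c_3\in(0,1)$ with the following property. Suppose that $\sigma\le h\le c_2/\Lambda$ and that $f$ is $(L,1/80)$-good for some density $p\ge1/2$. Then for every set $J$ of at least $3N/4$ indices, and independent uniform signs $\theta_j$,
\[
\E\Big\|\sum_{j\in J}\theta_j(\mu_j-\nu)\Big\|\ge c_3\sqrt N\,(\Lambda h)^{-k/2}.
\]
(Proof in Appendix~\ref{app:cancel}.)
\end{lemma}

The reason is that alignment confines a typical cube to a fraction $(\Lambda h)^k$ of the embedding space. Fluctuations of $p$ can cancel only between cubes whose images overlap.

\subsection{The Price of Gaussian Embeddings in Bits and in Samples}
\label{sec:main}

\begin{theorem}\label{thm:bits}
There are $C_0,c_0>0$ such that, whenever $\Lambda\ge C_0$ and $L\sigma\le c_0$, every integer $b\ge0$ satisfies
\[
c\,\frac{e^{-Cb(L\sigma)^K}}{\Lambda^{\beta+d/2}(1+b)^{s/k}}\ \le\ \varepsilon_{\rm bits}(b)\ \le\ C\,\frac{e^{-cb(L\sigma)^K}}{\Lambda^{\beta+d/2}(1+b)^{s/k}} .
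\]
\end{theorem}

\begin{theorem}\label{thm:samples}
Under the same conditions, every integer $n\ge0$ satisfies
\[
\varepsilon_{\rm samples}(n)\asymp
\begin{cases}
\Lambda^{-\beta-d/2}, & n\le\Lambda^{2\beta+d},\\[2pt]
\Lambda^{-k/2}\,n^{-\frac12+\frac{k}{2(2\beta+d)}}, & \Lambda^{2\beta+d}\le n\le\sigma^{-(2\beta+d)},\\[2pt]
(L\sigma)^{-K/2}\,n^{-1/2}, & n\ge\sigma^{-(2\beta+d)}.
\end{cases}
\]
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower} and use only densities $p\ge1/2$. The upper bounds are proved in Appendices~\ref{app:maps} and~\ref{app:upper}.

Up to constants, the two conditions exclude only degenerate budgets. If $\Lambda$ is small, an aligned encoder cannot spread uniform data over the target (take $h=1$ in Step 1 of Appendix~\ref{app:cancel}). If $L\sigma$ is large, the budget allows two views to have unrelated embeddings.

\textbf{Three regimes.} In the first regime an untrained encoder is optimal up to a constant, so the alignment budget is worth $\Lambda^{2\beta+d}$ samples. In the second, learning is nonparametric. Its exponent equals that of density estimation exactly when $k=d$, and it tends to the parametric value $1/2$ as $d$ grows with $K$ fixed. In the third, the encoder can use input details finer than the augmentation as a source of randomness. Only about $(L\sigma)^{-K}$ numbers then remain to be learned, at any width.

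\textbf{The optimal encoder.} For $\sigma=0$ it is
\begin{equation}
f=\psi\circ T_{\tilde q}\circ(\ell g). \label{eq:enc}
\end{equation}
Here $g$ is the layer \eqref{eq:g}, $\ell\asymp L$ is an integer, and $\tilde q$ is a Fourier estimate of the density of $\ell g(X)$. The map $T_{\tilde q}$ transports $\tilde q$ to $\lambda$, and the fixed map $\psi$ transports $\lambda$ to $\nu$. Only $\tilde q$ depends on the data. For the spherical target, the JEPA-SCORE of \eqref{eq:enc} is $\log\tilde q(\ell g(x))$ plus a data-independent term. It reports the density of a random feature of $x$.

\subsection{Nearly Minimizing the JEPA Loss Does Not Raise the Exponents}
\label{sec:jepa}

Let $\cP_+=\{p\in\cP:p\ge1/B\}$. This set is compact and metrizable in the weak topology of $L^2$. A \emph{prediction loss} is any continuous real function $\cL(p,f)$ on $\cP_+\times L^2(\lambda)$, with the norm topology on the second factor.

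The usual loss $\E|{\rm Pred}(f(V))-f(V')|^2$ is an example. The predictor may be any Lipschitz map, and $V,V'$ may come from any augmentation of $X$ whose views each have a bounded density when $X\sim\lambda$. Indeed, $\sqrt{\cL}$ is then Lipschitz in $f$ uniformly in $p$, and for fixed $f$ the loss integrates $p$ against an $L^1$ function.

We compete with all exactly Gaussian (or exactly uniform) encoders under an arbitrarily large Jacobian bound $L_*$:
\[
{\rm OPT}(p)=\inf\Big\{\cL(p,f):\ f_\#p=\nu,\ f\in H^1,\ \int\|J_f\|_F^2\,d\lambda\le L_*^2\Big\},\qquad\inf\emptyset=\infty.
\]

\begin{theorem}\label{thm:jepa}
Let $K\le d$ and $d\ge2$. Fix a prediction loss $\cL$, a bound $L_*<\infty$ and a tolerance $\delta>0$. There are $L$ and $C$, depending also on these, for which the following holds. For every $n\ge C$ there is an algorithm that, given $n$ samples from any $p\in\cP_+$, returns with probability at least $3/4$ an encoder $f$ with
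\[
\cL(p,f)\le{\rm OPT}(p)+\delta,\qquad \cA_0(f)\le L^2,\qquad \TV(f_\#p,\nu)\le C\,n^{-\frac12+\frac{K}{2(2\beta+d)}} .
\]
For every $b\ge C$ there is likewise a random list of $2^b$ encoders that, for any $p\in\cP_+$, contains such an $f$ with probability at least $3/4$, with the last bound replaced by $Cb^{-s/K}$. Neither exponent can be improved. (Proof in Appendix~\ref{app:jepa}.)
\end{theorem}

\textbf{Consequence for density readouts.} A density computed from the trained encoder is a function of the same samples or bits. Its worst-case $L^1$ error on $\cP_+$ is therefore at least of order $n^{-\beta/(2\beta+d)}$ or $b^{-\beta/d}$ \cite{kt,yb}. Hence there are near-optimal JEPAs, Gaussian to within $\varepsilon$, from which no readout recovers the density with worst-case error below order $\varepsilon^{\beta K/(sd)}$. In the example of Table~\ref{tab} this is about $\varepsilon^{0.004}$. For $\beta=0$ and $d>2K$ the separation is complete. The embeddings become Gaussian at the rate $n^{-(d-K)/(2d)}$, which is faster than $n^{-1/4}$, while the worst-case error of every readout stays above a positive constant.

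\textbf{Conclusion.} Gaussian embeddings do require knowledge of the data, as \cite{source} anticipated, and Theorems~\ref{thm:bits} and~\ref{thm:samples} give the amount. Unless $K=d$ and $\sigma=0$, it is a vanishing fraction of what the density requires as $\varepsilon\to0$. These are worst-case results, and we have not tracked how the constants grow with $d$, $K$ or $1/\delta$. They describe what the objective forces up to a fixed tolerance. An exact minimizer, or a particular architecture trained by gradient descent, may retain more. A general guarantee for JEPA-SCORE has to rest on additional structure of that kind.

\appendix
\section{Proofs}

We identify densities with the measures they define, and write $\|\cdot\|_r$ for the $L^r$ norm of a function or a random variable. For $f\in L^2(\lambda)$ and $t>0$, Parseval's identity gives
\begin{equation}
\cE_f(t):=\int\E|f(x+tZ)-f(x+tZ')|^2\,dx=2\sum_{\xi\in\Z^d}|\hat f(\xi)|^2\big(1-e^{-4\pi^2t^2|\xi|^2}\big). \label{eq:energy}
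\end{equation}
Thus $\cE_f(t)/t^2$ is nonincreasing, and it tends to $2\int\|J_f\|_F^2$ as $t\to0$. The limit is infinite if $f\notin H^1$.

\subsection{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

\textbf{Fourier decay.} For small $\eta$ there is $c_*>0$ with $|\nabla(m\cdot g)|\ge c_*|m|$ for all $x$, $m$ and $W$. Fix $m\ne0$ and recall that $\hat q(m)=\int e^{-2\pi i m\cdot g}p$. Write $p=p'+p''$, where $p'$ collects the frequencies $|\xi|\le c_*|m|/2$.

For each such $\xi$, the phase $\xi\cdot x-m\cdot g(x)$ has gradient of length at least $c_*|m|/2$, and its derivatives of each order are $O(|m|)$. Repeated integration by parts gives $|\int e^{2\pi i(\xi\cdot x-m\cdot g)}|\le C_r|m|^{-r}$ for every $r$, uniformly in $W$. There are $O(|m|^d)$ such frequencies and $|\hat p(\xi)|\le1$. So the contribution of $p'$ decays faster than any power of $|m|$.

Jackson's approximation theorem gives $\|p''\|_2\le C|m|^{-\beta}$; for $\beta=0$ this is immediate. The characteristic function of $W$ is a Schwartz function, and $|\Phi(x)-\Phi(y)|\ge c\dist(x,y)$. Therefore
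\[
\big|\E\, e^{-2\pi i m\cdot(g(x)-g(y))}\big|\le C\big(1+|m|\dist(x,y)\big)^{-d-1}.
\]
The right side has integral at most $C|m|^{-d}$ in either variable. Expanding the square and using $2|p''(x)p''(y)|\le|p''(x)|^2+|p''(y)|^2$, we get
\[
\E\Big|\int e^{-2\pi im\cdot g}p''\Big|^2\le C|m|^{-d}\|p''\|_2^2\le C|m|^{-2\beta-d}.
\]

\textbf{H\"older bound.} For small $\eta$, cover $\T^d$ by finitely many open sets on each of which $\Psi_i(x)=(g(x),x')$ is a chart for every $W$. Here $x'$ consists of $d-k$ of the coordinates. With a subordinate smooth partition of unity $\chi_i$,
\begin{equation}
g_\#p(y)=\sum_i\int\Big(\frac{\chi_i\,p}{|\det J_{\Psi_i}|}\Big)\big(\Psi_i^{-1}(y,x')\big)\,dx'. \label{eq:fiber}
\end{equation}
If $\beta>0$, this bounds $\|q\|_{C^\alpha}$ for $\alpha=\min(\beta,1/2)$ and every $W$. If $\beta=0$, then $d/2-k\ge1/2$. Taking $\alpha=1/4$,
\[
\E\|q\|_{C^\alpha}\le1+C\sum_{m\ne0}|m|^{\alpha}\,\E|\hat q(m)|\le1+C\sum_{m\neq0}|m|^{\alpha-d/2}\le C,
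\]
and Markov's inequality finishes the proof. \qed

\medskip
Formula \eqref{eq:fiber} has a further consequence that we use later. For a smooth density $u$, the density $g_\#u$ is bounded uniformly in $W$, and it converges uniformly to $(g_0)_\#u$ as $\eta\to0$.

\subsection{Proof of Lemma~\ref{lem:cancel}}
\label{app:cancel}

\textbf{Step 1: most of each cube lands in a small set.} The encoder is in $L^2(\lambda)$. For $\sigma>0$ this holds because the joint density of the two views is bounded below. Since $p\ge1/2$, the alignment bound and \eqref{eq:energy} give $\cE_f(t)\le4L^2t^2$ for all positive $t\ge\sigma$.

Consider a grid of cubes $Q$ of side $t\ge\sigma$, and let $f_Q$ be the mean of $f$ on $Q$. The density of $t(Z-Z')$ is at least $ct^{-d}$ on $[-t,t]^d$. Hence
\[
\sum_Q\int_Q|f-f_Q|^2=\frac1{2t^d}\sum_Q\iint_{Q\times Q}|f(x)-f(y)|^2\le C\cE_f(t)\le CL^2t^2 .
\]
Outside a set of measure $1/20$, the value $f(x)$ therefore lies in the ball of radius $CLt$ around the mean of $f$ on the cube containing $x$.

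Take $t=h$ if $K\le d$, and $t=h/\lfloor h/\sigma\rfloor\in[\sigma,2\sigma]$ if $K>d$. Let $E_j$ be the union of the balls belonging to the cubes inside $Q_j$. Both targets give mass at most $Cr^K$ to any ball of radius $r$, and $\sum_j\varphi_j\le2$. So
\[
\nu(E_j)\le C(h/t)^d(Lt)^K\le w:=C'(\Lambda h)^k,\qquad \sum_j\mu_j(E_j^c)\le N/10 .
\]

\textbf{Step 2: the cubes do not pile up.} Let $P=f_\#p$. Then $\sum_j\mu_j\le2Nf_\#\lambda\le4NP$. The Hahn decomposition of $P-2\nu$ gives a set $F$ with $P\le2\nu$ on $F$ and $P(F^c)\ge2\nu(F^c)$. Thus $P(F^c)\le2(P-\nu)(F^c)\le1/40$. Let $r_j$ be the density with respect to $\nu$ of the restriction of $\mu_j$ to $F$. We obtain
\[
\sum_j r_j\le8N,\qquad\sum_j\mu_j(F^c)\le N/10 .
\]

\textbf{Step 3: the square function is large.} Put $U=\sum_{j\in J}r_j\mathbf 1\{r_j\ge1/(10w)\}$. The part of $E_j$ where $r_j<1/(10w)$ carries $r_j$-mass at most $1/10$. Therefore
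\[
\int U\,d\nu\ge\sum_{j\in J}\Big(\mu_j(E_j\cap F)-\frac1{10}\Big)\ge\frac{3N}4-\frac{3N}{10}\ge\frac N4 .
\]
Since $U\le8N$, we have $\sum_{j\in J}r_j^2\ge U/(10w)\ge U^2/(80wN)$ pointwise. Khintchine's inequality now gives
\[
\E\Big\|\sum_{j\in J}\theta_j\mu_j\Big\|\ge\int\E\Big|\sum_{j\in J}\theta_jr_j\Big|\,d\nu\ge c\int\Big(\sum_{j\in J}r_j^2\Big)^{1/2}d\nu\ge c\sqrt{N/w}.
\]
Replacing $\mu_j$ by $\mu_j-\nu$ loses at most $\E|\sum_{j\in J}\theta_j|\le\sqrt N$. This is less than half of the last bound when $c_2$ is small. \qed

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:bits} and~\ref{thm:samples}}
\label{app:lower}

We perturb the uniform density by bumps, as is standard \cite{tsy}. The usual reduction to testing does not apply, because one encoder can be good for many well-separated densities. Lemma~\ref{lem:cancel} takes its place.

For $\theta\in[-2,2]^N$ and $0<a\le c_1h^\beta$, let
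\[
u_\theta=1+a\sum_j\theta_j\varphi_j,\qquad z_\theta=\int u_\theta,\qquad p_\theta=u_\theta/z_\theta .
\]
We have $\|u_\theta-1\|_{C^\beta}\le Cc_1$. So for small $c_1$ we have $p_\theta\in\cP$, and $u_\theta$, $z_\theta$ and $p_\theta$ all lie in $[1/2,2]$.

For an encoder $f$, put $S(\theta)=\sum_j\theta_j(\mu_j-\nu)$ and $\omega=(N/a)(f_\#\lambda-\nu)$. Then $z_\theta(f_\#p_\theta-\nu)=(a/N)(\omega+S(\theta))$, and so
\begin{equation}
\TV(f_\#p_\theta,\nu)\ge\frac{a}{4N}\,\|\omega+S(\theta)\|. \label{eq:tv}
\end{equation}
Call $f$ \emph{admissible} if it is $(L,1/80)$-good for some $p_\theta$. All error levels below are at most $1/80$ when their constants are small, so only admissible encoders can succeed.

Take $C_0\ge1$ and $c_0\le c_2/2$, so that $\Lambda\sigma\le c_2/2$. For any positive $h_0\in[\sigma,1/\Lambda]$ there is then a scale $h\asymp h_0$ allowed in Lemma~\ref{lem:cancel}. Namely, take $h=1/\lfloor1/h_1\rfloor$ with $h_1=\min(h_0,c_2/(2\Lambda))$.

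\textbf{Bits.} Let $a=c_1h^\beta$. For an integer $r\ge1$, draw $\theta=\sum_{l=0}^{r-1}4^{-l}\theta^{(l)}$, where the $\theta^{(l)}$ are independent uniform sign vectors. Fix an admissible $f$ and define
\[
Y_l=\|S(\theta^{(l)})\|,\qquad U_l=4^l\Big\|\omega+\sum_{i\le l}4^{-i}S(\theta^{(i)})\Big\|,\qquad \Delta=\E Y_0 .
\]
Lemma~\ref{lem:cancel} gives $\Delta\ge c_3\sqrt N(\Lambda h)^{-k/2}$. The triangle inequality gives $U_l\ge4U_{l-1}-Y_l$ for $l\ge1$. Summing these inequalities yields
\[
4^r\|\omega+S(\theta)\|=4U_{r-1}\ge\sum_{l=0}^{r-1}(3U_l-Y_l).
\]
Condition on the levels before $l$. The vector $\theta^{(l)}$ is symmetric and $\|v+S\|+\|v-S\|\ge2\|S\|$, so $U_l$ has conditional mean at least $\Delta$. Hence $3U_l-Y_l$ has conditional mean at least $2\Delta$. It changes by at most $16$ when one sign of $\theta^{(l)}$ flips. By the bounded differences inequality \cite{blm}, its centered conditional moment generating function is at most $e^{32Nt^2}$. Multiplying over the levels and applying Chernoff's bound gives
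\[
\Pr\big(4^r\|\omega+S(\theta)\|\le r\Delta\big)\le\exp\Big(-\frac{r\Delta^2}{128N}\Big)\le\exp\big(-c_4r(\Lambda h)^{-k}\big).
\]

Choose $h\asymp\max(\sigma,\Lambda^{-1}(1+b)^{-1/k})$ and $r=\lceil(b+1)(\Lambda h)^k/c_4\rceil$. Then $r\le C(1+b(L\sigma)^K)$. Set
\[
\varepsilon=c\,4^{-r}h^{\beta+d/2}(\Lambda h)^{-k/2}=c\,4^{-r}\Lambda^{-\beta-d/2}(\Lambda h)^s
\]
with $c$ small. By \eqref{eq:tv}, any fixed encoder is $(L,\varepsilon)$-good for $p_\theta$ with probability at most $e^{-b-1}$. A list of $2^b$ encoders drawn independently of $\theta$ thus succeeds with probability at most $1/e<3/4$. Since $(\Lambda h)^s\ge c(1+b)^{-s/k}$, the lower bound of Theorem~\ref{thm:bits} follows.

\textbf{Samples.} By monotonicity we may assume $n\ge1$. Let $h$ be comparable to the median of $\sigma$, $n^{-1/(2\beta+d)}$ and $1/\Lambda$. Let $a=c_1\min(h^\beta,(nh^d)^{-1/2})$, and let $\theta$ be a uniform sign vector.

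Draw a Poisson process $\Pi$ with intensity $200n\,u_\theta$. It has at least $n$ points with probability at least $0.98$. Given their number, its points in random order are independent samples from $p_\theta$. So an algorithm with success probability $3/4$ gives a randomized function of $\Pi$ with success probability above $0.7$.

Given $\theta$, the restrictions of $\Pi$ to the cubes are independent, and the $j$th depends only on $\theta_j$. The posterior of $\theta$ is therefore a product measure. The two possible laws of the $j$th restriction have Kullback--Leibler divergence at most $Cna^2h^d\le Cc_1^2$. Their total variation distance equals $\E|t_j|$, where $t_j=\E[\theta_j\mid\Pi]$. Pinsker's inequality bounds it by $Cc_1$. For small $c_1$, the set $J=\{j:|t_j|\le1/2\}$ thus has at least $3N/4$ elements with probability at least $0.9$.

Condition on such a $\Pi$ and on the algorithm's randomness. The output $f$ is now fixed, and we may assume it is admissible. Let $\theta'$ be an independent draw from the posterior. The differences $\theta_j-\theta_j'$ are independent and symmetric, with $\E|\theta_j-\theta'_j|=1-t_j^2\ge3/4$ for $j\in J$. Apply Jensen's inequality to their absolute values, then the contraction principle \cite{lt}, then Lemma~\ref{lem:cancel}. This gives
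\[
\E\|\omega+S(\theta)\|\ge\tfrac12\E\|S(\theta-\theta')\|\ge\tfrac38c_3\sqrt N(\Lambda h)^{-k/2}.
\]
By the Efron--Stein inequality, $\|\omega+S(\theta)\|$ has variance at most $4N$. We may take $c_2$ as small as we like without changing $c_3$. Then the norm exceeds $\frac14c_3\sqrt N(\Lambda h)^{-k/2}$ with probability at least $0.9$.

By \eqref{eq:tv}, the success probability is at most $0.2$ at the error level
\[
\varepsilon=c\,ah^{d/2}(\Lambda h)^{-k/2}\asymp(\Lambda h)^{-k/2}\min(h^{\beta+d/2},n^{-1/2}).
\]
The three possible values of the median give the three cases of Theorem~\ref{thm:samples}. \qed

\subsection{Three Transport Maps}
\label{app:maps}

\begin{lemma}\label{lem:psi}
There is a map $\psi$ on $\T^K$ with $\psi_\#\lambda=\nu$ and the following property. If random points $Y,Y'\in\T^K$ each have density at most $A$, then $\|\psi(Y)-\psi(Y')\|_2\le C_A\|\dist(Y,Y')\|_{10}$.
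\end{lemma}

\begin{proof}
In every dimension there is a bi-Lipschitz map with constant Jacobian from a cube onto a ball \cite{ghkr}. Compose it with the radial equal-area map from the ball onto a hemisphere. This gives a bi-Lipschitz map $\psi_0$ from $[0,1/2]^K$ onto the upper hemisphere, which preserves uniform laws and sends the boundary to the equator. For $y\in[-1/2,1/2]^K$, let $\psi_1(y)$ be $\psi_0(|y_1|,\dots,|y_K|)$, reflected in the equator if an odd number of the $y_i$ are negative. Then $\psi_1:\T^K\to\mathbb S^K$ is Lipschitz and preserves uniform laws. This settles the spherical target.

For the Gaussian, let $\psi_2$ send the point of $\mathbb S^K$ with polar angle $\vartheta$ and direction $v\in\mathbb S^{K-1}$ to $\varrho(\vartheta)v$. Here $\varrho$ is the increasing map that matches the law of the angle to that of the Gaussian radius. The map $\psi_2$ is locally Lipschitz away from $\vartheta=\pi$. As $t=\pi-\vartheta\to0$, matching the tails gives $\varrho^{K-2}e^{-\varrho^2/2}\asymp t^K$, and matching the densities gives $\varrho'\asymp1/(t\varrho)$. So the derivative of $\psi_2$ is $O(t^{-1}\sqrt{\log(1/t)})$, and $\psi_2\in W^{1,5/2}$ because $K\ge3$.

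Every such Sobolev map satisfies $|\psi_2(z)-\psi_2(z')|\le|z-z'|(H(z)+H(z'))$ off a null set, for some $H\in L^{5/2}$ \cite{haj}. Take $\psi=\psi_2\circ\psi_1$ and apply H\"older's inequality with $\frac12=\frac1{10}+\frac25$.
\end{proof}

Let $\cQ$ be the set of densities on $\T^k$ with $1/(2B^2)\le q\le2B^2$ and $\|q\|_{C^\alpha}\le C_{\cQ}$, where $\alpha$ and $C_{\cQ}$ come from Lemma~\ref{lem:smooth}. It is closed and convex in $L^2$. The next map is the heat-flow transport of Kim and Milman \cite{km}, run on the torus.

\begin{lemma}\label{lem:heat}
For every $q\in\cQ$ there is a map $T_q:\T^k\to\T^k$ with $(T_q)_\#q=\lambda$. These maps are bi-Lipschitz, uniformly over $\cQ$. Moreover $\int\dist(T_qy,y)\,q(y)\,dy\le C_k\|q-1\|_1$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $q_t$ solve the heat equation with $q_0=q$, and put $v_t=-\nabla\log q_t$. Then $\partial_tq_t+\operatorname{div}(q_tv_t)=0$ and $q_t\ge1/(2B^2)$. The standard heat kernel bounds give $\|\nabla^jq_t\|_\infty\le Ct^{(\alpha-j)/2}e^{-t}$ for $j=1,2$. So $\|v_t\|_\infty$ and $\|\nabla v_t\|_\infty$ are integrable over $(0,\infty)$, uniformly over $\cQ$.

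The flow of $v_t$ therefore exists from time $0$, carries $q$ to $q_t$, and converges uniformly as $t\to\infty$. Its limit $T_q$ carries $q$ to $\lambda$ and is bi-Lipschitz by Gr\"onwall's inequality. The mean displacement is at most $\int_0^\infty\|\nabla q_t\|_1\,dt$. This is at most $C_k\|q-1\|_1$, because the gradient of the heat kernel has $L^1$ norm $O(t^{-1/2}e^{-t})$.
\end{proof}

For $D>0$, let $\kappa_D$ be the Jackson kernel on a torus. It is the product density whose factors are proportional to $(\sin\pi jt/\sin\pi t)^{12}$, with $j=\lfloor D/6\rfloor+1$. This function has degree $6(j-1)\le D$. It is at most $\min(j,1/|t|)^{12}$ on $[-1/2,1/2]$, and its integral is at least $cj^{11}$. Hence
\begin{equation}
\hat\kappa_D(m)=0\ \text{ for }|m|_\infty>D,\qquad\int\dist(y,0)^{10}\kappa_D(y)\,dy\le CD^{-10}. \label{eq:jackson}
\end{equation}
Let $\rho_D$ be a Borel map from $\T^d$ to that torus with $(\rho_D)_\#\lambda=\kappa_D$. For an integer $M$, let $[x]$ denote the lower corner of the grid cube of side $1/M$ that contains $x\in\T^d$.

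\begin{lemma}\label{lem:wide}
Let $K>d$ and $0<u\le1$. There is $\Gamma:\T^d\to\T^K$ with $\Gamma_\#\lambda=\lambda$ and the following property. If $Y,Y'$ each have density at most $A$ and $\|\dist(Y,Y')\|_{10}\le Au$, then $\|\dist(\Gamma Y,\Gamma Y')\|_{10}\le C_Au^{d/K}$.
\end{lemma}

\begin{proof}
We first build an integer matrix with no short integer vector in its kernel. This is a converse to Siegel's lemma; see \cite{ks} for related constructions. Let $t=\lceil u^{-1/K}\rceil$ and $r=K-d$. Define the $K\times d$ matrix $H$ by
\[
(H^\top m)_i=\sum_{j=0}^r\binom rj(-t)^jm_{i+j},\qquad 1\le i\le d .
\]
Its entries are $O(t^{K-d})$.

Suppose $H^\top m=0$ with $m\in\Z^K\setminus\{0\}$. The $r$th differences of the sequence $t^im_i$ vanish, so $t^im_i=P(i)$ for a nonzero polynomial $P$ of degree less than $r$. Let $i_1$ be the last index with $m_{i_1}\ne0$. Since $P$ has fewer than $r$ zeros, $i_1>d$. Lagrange interpolation at the $r$ nodes $1,\dots,i_1-d$ and $i_1+1,\dots,K$ gives
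\[
t^{i_1}\le|P(i_1)|\le C\max_{1\le i\le i_1-d}|P(i)|\le Ct^{i_1-d}|m|_\infty .
\]
So $H^\top m\ne0$ whenever $0<|m|_\infty\le D:=t^d/(2C)$.

Choose an integer $M\ge1/u$ larger than $|H^\top m|_\infty$ for all these $m$. Put $\Gamma(y)=H[y]+\rho_D(My)$. For uniform $y$, the points $[y]$ and $My$ are independent and uniform on the grid and on $\T^d$. The $m$th Fourier coefficient of $\Gamma_\#\lambda$ is thus $\hat\kappa_D(m)\mathbf 1\{H^\top m\equiv0\bmod M\}$, which vanishes for every $m\ne0$. Finally, \eqref{eq:jackson} bounds the required norm by $C_A(t^{K-d}u+1/D)$, which is $O(u^{d/K})$.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:bits} and~\ref{thm:samples}}
\label{app:upper}

\textbf{Step 1: the untrained layer.} Use \eqref{eq:g} with $g_0=\pi$ and a fixed small $\eta$. Let $\ell=\lfloor\Lambda/C_1\rfloor$, where $C_1\ge1$ is chosen in Step 3. Taking $C_0$ large then makes $\ell$ as large as we need, and $\ell\asymp\Lambda$. The density of $\ell g(X)$ on $\T^k$ is
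\[
q_\ell(y)=\ell^{-k}\sum_{j\in\{0,\dots,\ell-1\}^k}q\big((y+j)/\ell\big),\qquad\text{with}\quad\hat q_\ell(m)=\hat q(\ell m).
\]
Suppose $\|q\|_{C^\alpha}\le C_{\cQ}$. Then $q_\ell$ obeys the same bound. Also $|q_\ell-1|\le C\ell^{-\alpha}\le1/2$, because $q_\ell(y)$ is a Riemann sum for $\int q$. So $q_\ell\in\cQ$.

Let $D=1/(\ell\sigma)\in[1,\infty]$. Put $q^*=q_\ell*\kappa_D$ if $\sigma>0$, and $q^*=q_\ell$ if $\sigma=0$. By Lemma~\ref{lem:smooth},
\begin{equation}
\Pr(q^*\in\cQ)\ge0.95,\qquad \E|\widehat{q^*}(m)|^2\le C(\ell|m|)^{-2\beta-d}\,\mathbf 1\{|m|_\infty\le D\}\quad(m\ne0). \label{eq:qstar}
\end{equation}

\textbf{Step 2: dithering.} If $\sigma=0$, let $G=\ell g$, so that $G_\#p=q^*$. If $\sigma>0$, we realize the convolution by a dither \cite{dither} computed from the fine digits of the input. Draw independent uniform shifts $\zeta_Q\in\T^d$, one for each cube $Q$ of the grid of side $1/M$. Set
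\[
G(x)=\ell g([x])+\rho_D(Mx+\zeta_Q),\qquad x\in Q .
\]
Given $W$, the measures $G_\#(p\mathbf 1_Q)$ are independent, and each has density at most $BM^{-d}\|\kappa_D\|_\infty$. The mean of their sum is $\int\kappa_D(\cdot-\ell g([x]))\,p(x)\,dx$. The expected squared $L^2$ distance of the sum from this mean is at most $B^2M^{-d}\|\kappa_D\|_\infty^2$. As $M\to\infty$ the mean tends uniformly to $q^*$, uniformly in $p$ and $W$. So for large $M$, the distance $\|G_\#p-q^*\|_1$ is below the claimed rate with probability at least $0.95$.

For $p=1$ the sum equals its mean for every choice of shifts. So for large $M$ we also have $G_\#\lambda\le C\lambda$ surely. We take $M\ge1/\sigma$.

\textbf{Step 3: alignment.} For $\tilde q\in\cQ$, define
\[
f_{\tilde q}=\psi\circ\Gamma\circ T_{\tilde q}\circ G .
\]
Here $\Gamma$ is the identity if $K\le d$, and is given by Lemma~\ref{lem:wide} with $u=\ell\sigma$ if $K>d$. The map $\psi\circ\Gamma\circ T_{\tilde q}$ carries $\tilde q$ to $\nu$, so
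\begin{equation}
2\,\TV\big((f_{\tilde q})_\#p,\nu\big)\le\|G_\#p-q^*\|_1+\|q^*-\tilde q\|_2 . \label{eq:err}
\end{equation}

Suppose $\sigma>0$. The two views $V,V'$ each have density at most $B$. By \eqref{eq:jackson},
\[
\|\dist(G(V),G(V'))\|_{10}\le C(\ell\sigma+\ell/M+1/D)\le C\ell\sigma .
\]
The same bound holds after applying $T_{\tilde q}$. The resulting points have bounded densities, since $G_\#\lambda\le C\tilde q$. Lemmas~\ref{lem:psi} and~\ref{lem:wide} now give
\[
\|f_{\tilde q}(V)-f_{\tilde q}(V')\|_2\le C(\ell\sigma)^{k/K}\le CC_1^{-k/K}L\sigma ,
\]
where $C$ does not depend on $C_1$.

If $\sigma=0$, apply the same argument to uniform data with an auxiliary noise level $t$. It gives $\cE_{f_{\tilde q}}(t)\le C\ell^2t^2$ for all $t>0$, and hence $\cA_0(f_{\tilde q})\le C\ell^2$ by \eqref{eq:energy}. In both cases a large $C_1$ ensures $\cA_\sigma(f_{\tilde q})\le L^2$ for every $\tilde q\in\cQ$.

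\textbf{Step 4: learning $\tilde q$.} We construct a trigonometric polynomial $\bar q$ with constant term $1$, and let $\tilde q$ be its $L^2$ projection onto $\cQ$. When $q^*\in\cQ$, projection does not increase the distance to $q^*$. By \eqref{eq:qstar}, the data-free choice $\bar q=1$ gives
\[
\E\|\bar q-q^*\|_2^2\le C\ell^{-2\beta-d}.
\]
This covers $n\le\Lambda^{2\beta+d}$, and also bounded $b$. Otherwise we keep the frequencies $|m|_\infty\le R$, where $1\le R\le D$. The discarded ones have expected total energy at most $C\ell^{-2\beta-d}R^{-2s}\mathbf 1\{R<D\}$.

\emph{Samples.} Estimate $\widehat{q^*}(m)$ by the sample mean of $\hat\kappa_D(m)e^{-2\pi im\cdot\ell g(X)}$, with $\hat\kappa_\infty=1$. Then
\[
\E\|\bar q-q^*\|_2^2\le CR^k/n+C\ell^{-2\beta-d}R^{-2s}\mathbf 1\{R<D\}.
\]
The choice $R=\min(D,n^{1/(2\beta+d)}/\ell)$ gives the squares of the last two rates in Theorem~\ref{thm:samples}.

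\emph{Bits.} For $t\ge0$, round the real and imaginary parts of the kept coefficients to integer multiples of $(\ell R)^{-\beta-d/2}e^{-t}$. Then
\[
\E\|\bar q-q^*\|_2^2\le C\ell^{-2\beta-d}R^{-2s}\big(e^{-2t}+\mathbf 1\{R<D\}\big).
\]
Encode each integer $j$ by a prefix code of length $O(\log(2+j^2))$. By \eqref{eq:qstar} and Jensen's inequality, the expected total length is at most
\[
C\sum_{0<|m|_\infty\le R}\big(1+t+\log(R/|m|_\infty)\big)\le CR^k(1+t).
\]
So the length is at most $C_2R^k(1+t)$ with probability at least $0.95$. If $C_2\le b\le C_2D^k$, take $t=0$ and $R=(b/C_2)^{1/k}$. If $b>C_2D^k$, take $R=D$ and $1+t=b/(C_2D^k)$. Since $D^{-k}\asymp(L\sigma)^K$, both choices give the square of the rate in Theorem~\ref{thm:bits}. In the second case we use $(1+b)^{s/k}\le CD^se^{t/2}$. The list consists of the encoders $f_{\tilde q}$ decoded from the $2^b$ strings of length $b$, with invalid strings decoded as $\tilde q=1$.

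In each case, Markov's inequality bounds $\|\bar q-q^*\|_2$ by a constant times the claimed rate with probability at least $0.95$. We have excluded at most four events of probability $0.05$, so \eqref{eq:err} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:jepa}}
\label{app:jepa}

Here $k=K$. We first approximate an arbitrary exact encoder by one that factors through a smooth submersion. The approximation of permutations by diffeomorphisms used below is classical \cite{ak,bg}.

\begin{lemma}\label{lem:template}
Let $p_0\in\cP_+$, let $(f_0)_\#p_0=\nu$, and let $\tau>0$. There is a smooth submersion $g_0:\T^d\to\T^K$ with
\[
1/B\le(g_0)_\#\lambda\le B,\qquad\|(g_0)_\#p_0-1\|_1\le\tau,\qquad\|\psi\circ g_0-f_0\|_{L^2(\lambda)}\le\tau .
\]
\end{lemma}

\begin{proof}
Let $0<\tau'\le\tau$. Mollify $p_0$ to get a smooth density $u\in[1/B,B]$ with $\|u-p_0\|_1\le\tau'$. By Moser's theorem \cite{moser}, there is a smooth diffeomorphism $\Sigma$ of $\T^d$ with $\Sigma_\#u=\lambda$.

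Under $\lambda$, the laws of $F=f_0\circ\Sigma^{-1}$ and $F'=\psi\circ\pi$ are within $\tau'$ in total variation. Approximate $F$ and $F'$, to within $\tau'$ in $L^1$, by functions that are constant on the cubes of a common grid. The laws of the approximations can be coupled at expected cost at most $3\tau'$, for the cost $\min(1,|z-z'|)$. By Birkhoff's theorem on doubly stochastic matrices, the coupling can be taken to be a permutation of the cubes.

Some smooth volume-preserving diffeomorphism $S$ sends each cube into its partner, outside a set of total measure $\tau'$. To see this, it suffices to exchange two adjacent cubes up to an arbitrarily small error. Rescale their union to $[-2,2]\times[-1,1]^{d-1}$, and let $H=((x_1/2)^r+x_2^r)^{2/r}$ with $r$ large and even. Since $H$ is even and homogeneous of degree two, its Hamiltonian orbits have a common period, and the half-period map negates $(x_1,x_2)$. Multiply the Hamiltonian field by a smooth function of $(H,x_3,\dots,x_d)$ that equals $1$ on most of the box, vanishes near $H=0$, and is supported inside the box. The product is divergence-free, and its flow performs the exchange.

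We conclude that $\int\min(1,|F'\circ S-F|)\,d\lambda\le6\tau'$. Put $g_0=\pi\circ S\circ\Sigma$. Then $(g_0)_\#u=\lambda$, which gives the first two claims. As $\tau'\to0$, the map $\psi\circ g_0$ tends to $f_0$ in measure. Under $\lambda$ both maps have law at most $B\nu$, so their squares are uniformly integrable and the convergence holds in $L^2$.
\end{proof}

\textbf{Finitely many layers suffice.} Let $\mathcal K$ be the set of pairs $(p,f)$ with $p\in\cP_+$ and $f$ feasible for ${\rm OPT}(p)$. If it is empty, the encoders of Theorems~\ref{thm:bits} and~\ref{thm:samples} already suffice.

The feasible encoders are bounded in $H^1$, so they form a relatively compact subset of $L^2$. The constraint $f_\#p=\nu$ passes to limits when $p$ converges weakly and $f$ converges in $L^2$. Hence $\mathcal K$ is compact. By continuity and compactness, there is $\delta'>0$ such that
\begin{equation}
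|\cL(p,f)-\cL(p,f')|\le\delta/4 \label{eq:cont}
\end{equation}
whenever $p\in\cP_+$, the encoder $f'$ occurs in some pair of $\mathcal K$, and $\|f-f'\|_2\le\delta'$.

Let $0<\tau\le\min(1,\delta',\delta/4)$. For each $(p_0,f_0)\in\mathcal K$, take $g_0$ from Lemma~\ref{lem:template} and form the layer $g$ in \eqref{eq:g}. Choose $\eta\le\tau$ so small that Lemma~\ref{lem:smooth} applies and that, for every $W$,
\[
1/(2B)\le g_\#\lambda\le2B,\qquad\|g_\#p_0-1\|_1\le2\tau .
\]
This is possible by the remark at the end of Appendix~\ref{app:smooth}, after approximating $p_0$ in $L^1$ by smooth densities.

The function $e(p)=\E\|g_\#p-1\|_1$ is continuous on $\cP_+$. Indeed, each Fourier coefficient of $g_\#p$ is bounded and weakly continuous in $p$, and Lemma~\ref{lem:smooth} controls the high frequencies uniformly. By compactness, finitely many pairs $(p_i,f_i)$ suffice to cover $\mathcal K$ by the open sets
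\[
\{(p,f):e_i(p)<3\tau,\ \|f-f_i\|_2<\tau\}.
\]
If ${\rm OPT}(p)<\infty$, the infimum is attained. By \eqref{eq:cont}, some index then satisfies $e_i(p)<3\tau$ and $\cL(p,f_i)\le{\rm OPT}(p)+\delta/4$.

\textbf{Selecting a layer.} In the bit model, this index costs a constant number of bits.

In the sample model, use half of the samples to estimate finitely many Fourier coefficients of $p$, and pick $\bar p\in\cP_+$ that fits them best. The finitely many functions $e_i$ and $\cL(\cdot,f_i)$ are uniformly continuous. So with enough coefficients and $n\ge C$, their values at $\bar p$ and at $p$ all differ by at most $\tau$, with probability at least $0.95$. Choose the index that minimizes $\cL(\bar p,f_i)$ subject to $e_i(\bar p)\le4\tau$, or any index if none qualifies.

In both models, when ${\rm OPT}(p)<\infty$ and selection succeeds, the chosen index satisfies
\begin{equation}
e_i(p)\le5\tau,\qquad\cL(p,f_i)\le{\rm OPT}(p)+3\delta/4 . \label{eq:select}
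\end{equation}

\textbf{Training.} Let $g$ be the chosen layer, with $W$ drawn independently of the selection, and let $g_0$ be its base map. Since $g_\#p\in[1/(2B^2),2B^2]$, statement \eqref{eq:qstar} holds with $\ell=1$, $D=\infty$ and $q^*=g_\#p$. Run Steps 3 and 4 of Appendix~\ref{app:upper} with $G=g$ on the remaining samples or bits. This gives $f=\psi\circ T_{\tilde q}\circ g$ with the stated bounds on $\cA_0(f)$ and $\TV(f_\#p,\nu)$. The constants $L$ and $C$ are maxima over the finitely many layers.

It remains to bound the loss when ${\rm OPT}(p)<\infty$. By \eqref{eq:select} and Markov's inequality, $\|g_\#p-1\|_1\le100\tau$ with probability at least $0.95$. For large $n$ or $b$, it follows that $\|\tilde q-1\|_1\le101\tau$.

Let $X\sim\lambda$, $Y=T_{\tilde q}(g(X))$ and $Y'=g_0(X)$. Since $g_\#\lambda\le4B^3\tilde q$, both $Y$ and $Y'$ have density at most $4B^3$. The displacement bound of Lemma~\ref{lem:heat}, together with $\eta\le\tau$, gives $\E\dist(Y,Y')\le C'\tau$. The torus has bounded diameter, so Lemmas~\ref{lem:psi} and~\ref{lem:template} give
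\[
\|f-f_i\|_2\le\|\psi(Y)-\psi(Y')\|_2+\tau\le C''\tau^{1/10}.
\]
The constants $C'$ and $C''$ depend only on $d$, $K$ and $B$, and not on the layer. We may therefore fix $\tau$ at the outset so that $C''\tau^{1/10}\le\delta'$. Then \eqref{eq:cont} and \eqref{eq:select} give $\cL(p,f)\le{\rm OPT}(p)+\delta$. In each model we have excluded at most four events of probability $0.05$.

Finally, the densities used in Appendix~\ref{app:lower} lie in $\cP_+$. So the lower bounds of Theorems~\ref{thm:bits} and~\ref{thm:samples}, with $\sigma=0$, show that neither exponent can be improved for any fixed $L$. \qed

\end{document}
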